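# A UNIVERSAL CHATTERING RATIO FOR BOUNDARY SEMILINEAR ELLIPTIC CONTROL PROBLEMS WITHOUT TIKHONOV TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control of a semilinear elliptic equation in a convex polygon, with pointwise bounds on the control, a linear boundary condition and an affine boundary cost. Consider an end point of a singular arc which is not a corner, near which the data are of class $C^4$, and where a strict condition of Legendre–Clebsch type holds. We prove that the control either approaches one of its bounds there, in a quantified sense, or switches infinitely often between both bounds. In the second case the ratio of the distances from consecutive switching points to the end point tends to $29.996\ldots$, independently of the data, and the singular control oscillates as well. This case is stable under perturbations. For a linear-quadratic problem it occurs in every convex polygon, for a nonempty open set of smooth targets.

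**Key words.** Boundary control, semilinear elliptic equation, singular arc, chattering, Fuller phenomenon

**AMS subject classifications.** 49K20, 49K30, 49N60, 35J61

## 1. Introduction.

Casas, Mateos and Tröltzsch [3] obtained an error estimate of order $h$ for piecewise constant approximations of boundary controls in a convex polygon. Their cost is uniformly convex in the control. This makes optimal controls Lipschitz continuous [3, Theorem 3.4], and the error analysis is built on that fact. We ask what replaces this regularity theorem when the cost is affine in the control, as happens if the Tikhonov parameter in their first example is set to zero. The control then takes an extreme value wherever a certain switching function is nonzero, but this function may vanish on whole segments, the singular arcs. How does a singular arc end?

We answer this question for a linear boundary condition and an affine boundary cost. The end point, placed at $0$, is assumed to be interior to a side, the data are $C^4$ near it, and the second derivative of the Hamiltonian with respect to the state is positive there. The last condition is automatic in linear-quadratic tracking. Theorem 4.5 then gives an alternative. Either $\int|\bar u(t)-c|\,t^{-2}dt$ converges for one of the bounds $c$, or $\bar u$ has switching points $x_n\downarrow0$ with $x_n/x_{n+1}\to\lambda$. Here $\lambda=29.996\ldots$ is the only root in $[4,\infty)$ of

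$$\sum_{k\in\mathbb Z,\ k\text{ odd}}\frac{\tanh\left(\frac k4\log\lambda\right)}{k(k+2)(k+4)(k+6)}=0.\tag{1.1}$$

In the second case the control has no limit on the singular side either: it oscillates around the midpoint of the admissible interval. No self-similarity, and no structure of the switching set, is assumed.

We also show that the second case persists under perturbations, and that it forces the variation of approximate controls to grow at least logarithmically. For a linear-quadratic problem it occurs with a small step function as target, and with some polynomial targets.

Infinitely many switchings were discovered for ordinary differential equations by Fuller [7]. For the junction conditions behind them see Kelley, Kopp and Moyer [9], and for their stability Kupka [10] and Zelikin and Borisov [12]. In that theory the control first appears in a derivative of even order of the switching function. The second derivative permits ordinary junctions, while the fourth leads to chattering. In our problem the control appears in the third derivative, through its Hilbert transform. This nonlocal dependence produces the oscillation of the singular control. It also explains why the position of the bounds has no effect on the limit pattern.

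For evolution equations, chattering controls were found by Zelikin and Manita [13] for a beam, and by Christof [5] for the heat equation with a specially constructed terminal target. Much of the work on elliptic problems without Tikhonov term, such as [4, 6], uses a measure condition that excludes singular arcs. We know of no earlier description of their end points for elliptic boundary control.

Three of our tools are classical: pointwise elliptic estimates in the manner of Calderón and Zygmund [2], the Keldysh–Sedov solution of a mixed boundary value problem [11], and an energy argument of the kind used for compactly supported solutions of higher order equations [1].

## 2. The Control Problem.

Let $\Omega\subset\mathbb R^2$ be a bounded open convex polygon with boundary $\Gamma$. For real numbers $\alpha<\beta$ we consider

$$\text{(P)}\quad\begin{cases}\min\ J(u)=\displaystyle\int_\Omega L(z,y_u)\,dz+\int_\Gamma(e_yy_u+e_uu)\,d\sigma,\\[1ex] u\in U^{ad}=\{u\in L^\infty(\Gamma)\mid\alpha\le u\le\beta\text{ a.e.}\},\end{cases}$$

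where $y_u$ solves

$$-\Delta y=a_0(z,y)\ \text{ in }\Omega,\qquad\partial_\nu y+by=e_0+u\ \text{ on }\Gamma.\tag{2.1}$$

We work near a point interior to a side. Coordinates $z=(z_1,z_2)\equiv z_1+iz_2$ are chosen so that this point is the origin and the side lies on the real axis. Set $D_r=\{|z|<r,\ z_2>0\}$ and $I_r=(-r,r)$. Primes denote derivatives along the axis. We make two assumptions.

**(A1)** The functions $L$ and $a_0$ are measurable in $z$ and $C^2$ in $y$. Together with their first two derivatives in $y$, they are bounded on bounded sets. Moreover $b,e_0,e_y,e_u\in L^\infty(\Gamma)$, $b\ge0$, $\partial_ya_0\le0$, and either $b\not\equiv0$ or $\sup\partial_ya_0<0$.

**(A2)** For some $R>0$ we have $D_{4R}\subset\Omega$, $I_{4R}\subset\Gamma$, $L,a_0\in C^4(\bar D_{4R}\times\mathbb R)$ and $b,e_0,e_y,e_u\in C^4(\bar I_{4R})$.

The following consequences of (A1) are standard; compare [3, §§2–3]. Problem (P) has a solution. The states of admissible controls form a relatively compact subset of $C(\bar\Omega)$. So do the adjoint states $\varphi_u$, defined by

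$$-\Delta\varphi=F(z,y_u,\varphi)\ \text{ in }\Omega,\qquad\partial_\nu\varphi+b\varphi=e_y\ \text{ on }\Gamma,\tag{2.2}$$

where $F(z,y,\varphi)=\partial_yL(z,y)+\varphi\,\partial_ya_0(z,y)$. If $\bar u$ is a local solution with state $\bar y$ and adjoint state $\bar\varphi$, then the *switching function* $\bar d=\bar\varphi|_\Gamma+e_u$ satisfies

$$\bar u=\alpha\ \text{ a.e. where }\bar d>0,\qquad\bar u=\beta\ \text{ a.e. where }\bar d<0.\tag{2.3}$$

We call any $\bar u\in U^{ad}$ satisfying (2.3) *stationary*. A *singular arc* is a segment of positive length on which $\bar d=0$. The origin is a *junction point* if, after a reflection if necessary, $\bar d=0$ on some interval $(-r,0)$ and $\bar d$ vanishes identically on no interval $(0,\varepsilon)$.

With $u\in U^{ad}$ we associate the functions

$$\kappa=\partial_y^2L(\cdot,y_u)+\varphi_u\,\partial_y^2a_0(\cdot,y_u),\qquad M_c(x)=\int_{I_{2R}}\frac{|u(t)-c|}{(x-t)^2}\,dt\in[0,\infty],$$

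where $c\in\{\alpha,\beta\}$. Our condition of Legendre–Clebsch type is $\kappa(0)>0$. We write $M_c[u]$ when the control has to be specified.

On $U^{ad}$ the expression $|u-c|$ is affine in $u$, and $t^{-2}$ is the increasing limit of the continuous functions $\min\{n,t^{-2}\}$. Therefore

$$u_k\rightharpoonup^*u,\quad t_k\to x\quad\Longrightarrow\quad\liminf_{k\to\infty}M_c[u_k](t_k)\ge M_c[u](x).\tag{2.4}$$

## 3. Derivatives of the Switching Function.

In this section constants $C$ depend only on $R,\alpha,\beta$, a bound for the state and the adjoint state, and the $C^4$ norms of the data on the corresponding compact sets. We write

$$Hw(x)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{w(t)}{x-t}\,dt.$$

Fix $x\in I_R$ and put $D=x+D_{R/2}$. For a function $f$ on $D$ or on its flat side, let $\|f\|_j$ be the least $K$ such that $|f(z)-P(z-x)|\le K|z-x|^{j+1/4}$ for some polynomial $P$ of degree at most $j$ with coefficients bounded by $K$. We need a boundary version of the pointwise estimates of [2].

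LEMMA 3.1. *Let $k\in\{2,3,4\}$. If $\zeta$ is a bounded weak solution of $-\Delta\zeta=f$ in $D$ with $\partial_\nu\zeta=g$ on the flat side, then*

$$\|\zeta\|_k\le C\left(\|\zeta\|_{L^\infty(D)}+\|f\|_{k-2}+\|g\|_{k-1}\right).$$

*Proof.* Take $x=0$. Polynomial data of degrees $k-2$ and $k-1$ admit a polynomial solution of degree at most $k$. After subtracting it and normalizing, we have $|f|\le|z|^{k-7/4}$ and $|g|\le|z|^{k-3/4}$. The even reflection of $\zeta$ is the sum of a bounded harmonic function and the logarithmic potential of these data.

Subtract from the kernel $\log|z-z'|$ its Taylor polynomial of degree $k$ at $z=0$. The coefficients are integrable against the data, whose mass in $\{|z'|<s\}$ is at most $Cs^{k+1/4}$. The remainder is homogeneous of degree zero in $(z,z')$, and is bounded by $C(|z|/|z'|)^{k+1}$ for $|z'|>2|z|$. Its integral against the data is thus at most $C|z|^{k+1/4}$, by scaling. □

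THEOREM 3.2. *Assume (A1)–(A2). Let $u\in U^{ad}$ and $\varphi=\varphi_u$. Then $\varphi|_{I_R}\in H^3(I_R)$ and*

$$\varphi'''=\tfrac12H(\kappa u1_{I_{2R}})+\rho\quad\text{on }I_R,\qquad\|\rho\|_{C^{0,1/4}(\bar I_R)}\le C.\tag{3.1}$$

*On an open subinterval of $I_R$ where $u=\alpha$, the trace of $\varphi$ is $C^4$ and*

$$\left|\varphi''''+\frac\kappa{2\pi}M_\alpha\right|\le C(1+M_\alpha)^{3/4}.\tag{3.2}$$

*Where $u=\beta$, the same holds with $-\varphi$ and $M_\beta$ in place of $\varphi$ and $M_\alpha$.*

*Proof.* Write $y=y_u$. For $w\in L^\infty(I_{2R})$ define

$$Vw(z)=-\frac1\pi\int_{I_{2R}}\log|z-t|\,w(t)\,dt,\qquad Ww(z)=\frac1{4\pi}\int_{I_{2R}}|z-t|^2(\log|z-t|-1)\,w(t)\,dt.$$

In the upper half-plane, $\Delta Vw=0$ and $-\Delta Ww=Vw$. On $I_{2R}$ we have $\partial_\nu Vw=w$, $\partial_\nu Ww=0$ and $(Ww)'''=\frac12H(w1_{I_{2R}})$. Local elliptic estimates bound $y$ and $\kappa$ in $C^{0,1/2}(\bar D_{3R})$, $\varphi$ in $C^{2,1/2}(\bar D_{3R})$, and $y-Vu$ in $C^{1,1/2}(\bar D_{7R/4})$.

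The function $\zeta=\partial_1(\varphi-W(\kappa u))$ satisfies $\partial_\nu\zeta=(e_y-b\varphi)'$ and

$$-\Delta\zeta=F_{z_1}+F_\varphi\partial_1\varphi+\kappa\,\partial_1(y-Vu)-\frac1\pi\int_{I_{2R}}(\kappa(z)-\kappa(t))\frac{z_1-t}{|z-t|^2}\,u(t)\,dt.$$

To compare the last integral at two points at distance $s$, split it at $|z-t|=2s$. This gives the modulus of continuity $Cs^{1/2}(1+|\log s|)$. Hence the right-hand side is bounded in $C^{0,1/4}$, and Schauder's estimate bounds $\zeta$ in $C^{2,1/4}(\bar D_R)$. This proves (3.1), with $\rho=\zeta''$.

Now let $u=\alpha$ near $x$. Schauder theory shows that $\varphi$ is $C^4$ near $x$. Set $v=u-\alpha$ and $m=(1+M_\alpha(x))^{1/4}$, and translate $x$ to $0$. Since $\int v^4t^{-2}dt\le Cm^4$, Hölder's inequality gives $\int v|t|^{-1}dt\le Cm$ and

$$\int v\left|\log\left|1-\frac zt\right|+\frac{z_1}t\right|dt\le Cm\left(\int_{\mathbb R}|t|^{2/3}\left|\log\left|1-\frac zt\right|+\frac{z_1}t\right|^{4/3}dt\right)^{3/4}\le Cm|z|^{5/4}.$$

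Thus $\|Vv\|_1+\|y\|_1\le Cm$. The function $y-Vv$ has the data $a_0(\cdot,y)$ and $e_0+\alpha-by$, so Lemma 3.1 yields $\|y-Vv\|_2\le Cm$.

The vector $X=(z,\,y-y(0),\,\varphi-\varphi(0))$ satisfies $|X|\le Cm|z|$, and it differs from a linear function of $z$ by at most $Cm|z|^{5/4}$. Expand $F$ to second order in $X$, with remainder $O(|X|^{9/4})$. The coefficient of $y-y(0)$ is $\kappa(0)$, and we obtain

$$\|F(\cdot,y,\varphi)-\kappa(0)y\|_2\le Cm^3.$$

Lemma 3.1 with $k=3$ now gives $\|\varphi\|_3\le Cm^3$, whence $\|e_y-b\varphi\|_3\le Cm^3$. We also have $\|F(\cdot,y,\varphi)-\kappa(0)Vv\|_2\le Cm^3$. The same lemma with $k=4$ therefore gives $\|\varphi-\kappa(0)Wv\|_4\le Cm^3$. Since $(Wv)''''=-M_\alpha/(2\pi)$ at the point considered, (3.2) follows. For the other bound, use $v=u-\beta\le0$. □

Let $\bar u$ be stationary. We say that **condition (K)** holds on an interval $I\subset I_R$, with constant $c_0>0$, if on $I$

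$$\bar d''''\le-c_0(1+M_\alpha)\ \text{ where }\bar d>0,\qquad\bar d''''\ge c_0(1+M_\beta)\ \text{ where }\bar d<0.\tag{K}$$

The next statement is immediate from (2.3) and (3.2).

COROLLARY 3.3. *For each $\kappa_0>0$ there is $M_*=M_*(\kappa_0)<\infty$, depending otherwise only on the quantities that determine $C$, such that (K) holds with $c_0=\kappa_0/(4\pi)$ on every subinterval of $I_R$ where $\kappa\ge\kappa_0$ and $M_\alpha,M_\beta\ge M_*$.*

Condition (K) allows us to use local arguments. Put $E=\bar d'\bar d''$.

LEMMA 3.4. *Let (K) hold on $I$, and let $s<t$ be zeros of $\bar d$ in $I$. Then*

$$E(t)-E(s)\ge\int_s^t(\bar d'')^2dx.\tag{3.3}$$

*If these zeros are consecutive and $E(s)>0$, then*

$$|\bar d'(t)|\ge2|\bar d'(s)|+\frac{(t-s)^3}{24}\inf_{(s,t)}|\bar d''''|.\tag{3.4}$$

*Proof.* On each component of $\{\bar d\ne0\}\cap(s,t)$ the function $\bar d'''$ is monotone and integrable. Its product with the distance to an end point therefore tends to zero at that point. Hence $\int\bar d'\bar d'''=-\int\bar d\,\bar d''''\ge0$ over the component. Since $\bar d'=0$ a.e. on $\{\bar d=0\}$, integration of $E'=(\bar d'')^2+\bar d'\bar d'''$ gives (3.3).

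For (3.4), suppose that $\bar d>0$ on $(s,t)$, so that $\bar d'(s),\bar d''(s)>0$. With $\ell=t-s$, integration by parts gives

$$\int_s^t(x-s)(t-x)^2\,\bar d''''\,dx=\ell^2\bar d''(s)+4\ell\,\bar d'(s)+2\ell\,\bar d'(t).$$

The left-hand side is at most $-\frac{\ell^4}{12}\inf|\bar d''''|$. The case $\bar d<0$ is symmetric. □

## 4. Analysis of the Junction Points.

In the lemmas of this section $\bar u$ is stationary and $0$ is a junction point. We assume that, for some $r\le R/2$, we have $\bar d=0$ on $(-r,0]$, while $\kappa>0$ and (K) hold on $I_r$. We extend $\bar u$ from $I_{2R}$ to $\mathbb R$ by the value $\alpha$.

Choose $\chi\in C_c^\infty(I_R)$ equal to $1$ on $I_r$, and set

$$w=\kappa\bar u1_{I_{2R}}-2H\big(\chi(\rho+e_u''')\big).$$

The second term is continuous, and $w\in L^p(\mathbb R)$ for $1<p\le\infty$. From (3.1) and $H^2=-\mathrm{Id}$ we get

$$\bar d'''=\tfrac12Hw\ \text{ on }I_r,\qquad w(t)=\kappa(0)\bar u(t)+\text{const}+o(1)\ \text{ as }t\to0.\tag{4.1}$$

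### 4.1. Accumulation of the Switching Points.

Define $A$ on $[0,\infty)$ by $A(0)=0$ and

$$A'(s)=\frac{15}8\,\mathrm{p.v.}\!\int_0^1\frac{\tau^2(1-\tau^2)^2}{\tau^2-s^2}\,d\tau=1-\frac{25}8s^2+\frac{15}8s^4-\frac{15}{16}s(1-s^2)^2\log\left|\frac{1+s}{1-s}\right|.$$

For $0\le s\le1$ let

$$B(s)=\sum_{k=1,3,5,\dots}\frac{15\,s^k}{k(k+2)(k+4)(k+6)}=\frac s7+\frac{s^3}{63}+\frac{s^5}{231}+\cdots.$$

At $s=1$ the series telescopes to $1/6$. Expanding $A'$ in powers of $s$ and of $1/s$, we find

$$A(s)=s-\tfrac53s^3+s^5-s^6B(s)\quad(s\le1),\qquad A(s)=B(1/s)\quad(s\ge1).\tag{4.2}$$

In particular $A(1)=1/6$, $A'\in L^1(0,\infty)$ and $\int_0^\infty A'\,ds=0$.

LEMMA 4.1. *The control has a continuous representative on $(-r,0)$. As $\xi\downarrow0$,*

$$\frac{\bar d(\xi)}{\xi^3}=\frac{8\kappa(0)}{15\pi}\int_0^\infty A'(s)\,\bar u(\xi s^2)\,ds+o(1),\tag{4.3}$$

$$\bar u(-\xi)=\frac2\pi\int_0^\infty\frac{\bar u(\xi s^2)}{1+s^2}\,ds+o(1).\tag{4.4}$$

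*Proof.* The Cauchy integral $\frac1\pi\int w(t)(z-t)^{-1}dt$ belongs to all Hardy spaces $\mathcal H^p$, $1<p<\infty$, of the upper half-plane. Its boundary values are $Hw-iw$. Let $f$ be its quotient by $\sqrt z$. By Hölder's inequality $f\in\mathcal H^{3/2}$. Hence $g=-\operatorname{Im}f\in L^{3/2}(\mathbb R)$ and $\operatorname{Re}f=Hg$ on the axis; see [8]. Explicitly,

$$g=\frac w{\sqrt t},\quad Hg=\frac{Hw}{\sqrt t}\quad(t>0),\qquad\qquad g=\frac{Hw}{\sqrt{|t|}},\quad Hg=-\frac w{\sqrt{|t|}}\quad(t<0).$$

By (4.1), $g=0$ on $(-r,0)$. Thus $w$, and with it $\bar u$, is continuous there, and

$$w(-\xi)=-\sqrt\xi\,Hg(-\xi)=\frac2\pi\int_0^\infty\frac{w(\xi s^2)}{1+s^2}\,ds+O(\sqrt\xi).$$

Since $\bar d(0)=\bar d'(0)=\bar d''(0)=0$, Taylor's formula and the antisymmetry of $H$ give

$$\bar d(\xi)=\frac14\int_0^\xi(\xi-x)^2\sqrt x\,Hg(x)\,dx=\frac1{4\pi}\int_{\mathbb R}g(t)\ \mathrm{p.v.}\!\int_0^\xi\frac{(\xi-x)^2\sqrt x}{x-t}\,dx\,dt.$$

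The range $t\le-r$ contributes $O(\xi^{7/2})$. For $t>0$ substitute $t=\xi s^2$ and $x=\xi\tau^2$. This range contributes $\frac{8\xi^3}{15\pi}\int_0^\infty A'(s)w(\xi s^2)\,ds$. Finally insert the second relation of (4.1) and use dominated convergence. The additive constant cancels in both formulas. □

LEMMA 4.2. *The zeros of $\bar d$ in $(0,r/2]$ form an infinite sequence $x_1>x_2>\cdots\to0$, and $E(x_n)>0$ for all $n$.*

*Proof.* We have $E(0)=0$, and $\bar d''$ vanishes identically on no interval $(0,\varepsilon)$. By (3.3), $E>0$ at every zero in $(0,r)$. These zeros are therefore simple and isolated.

Suppose they do not accumulate at $0$, say $\bar d>0$ on $(0,\varepsilon)$. Then $\bar u=\alpha$ there, and (4.3) gives $\bar d(\xi)=o(\xi^3)$. On the other hand $\bar d'''$ is decreasing on $(0,\varepsilon)$, so positivity of $\bar d$ requires $\bar d'''(0+)\in(0,\infty]$. This implies $\liminf_{\xi\downarrow0}\bar d(\xi)/\xi^3>0$, a contradiction. □

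Next we show that the accumulation is at least geometric. The numerical value in the following lemma matters for §4.2.

LEMMA 4.3. *For all sufficiently large $n$ we have $x_n>4x_{n+1}$.*

*Proof.* Let $t_0<t_1<t_2$ be consecutive zeros, and put

$$\epsilon=\frac{t_1-t_0}{t_2-t_0},\qquad\delta=1-\epsilon.$$

It suffices to prove that $\delta>4/5$ when $t_2$ is small. Indeed, each gap is then more than four times the gap on its left, and the claim follows by summation. By symmetry we may suppose that $\bar u=\alpha$ on $(t_0,t_1)$ and $\bar u=\beta$ on $(t_1,t_2)$.

For any two zeros $s<t$, Taylor's formula gives

$$T(s,t):=\frac3{(t-s)^3}\int_s^t(t-x)^2\,\bar d'''(x)\,dx=-\frac{6\bar d'(s)}{(t-s)^2}-\frac{3\bar d''(s)}{t-s}.$$

By Lemma 4.2, $\bar d'$ and $\bar d''$ are positive at $t_0$ and negative at $t_1$. Hence

$$T(t_0,t_1)<T(t_0,t_2)<0,\qquad T(t_1,t_2)\ge\frac{6|\bar d'(t_1)|}{(t_2-t_1)^2}.\tag{4.5}$$

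We first bound $\delta$ away from zero. Let $\delta\le1/2$. On $(t_0,t_1)$ we have $M_\alpha\ge(\beta-\alpha)(t_2-t_1)/(t_2-t_0)^2$. So (K) and (3.4) give $|\bar d'(t_1)|\ge c(t_2-t_0)(t_2-t_1)$ with a fixed $c>0$. It follows that

$$T(t_1,t_2)-T(t_0,t_1)\ge6c/\delta.$$

Since $H$ maps bounded functions into BMO [8], there is a number $p$ with $\|\bar d'''-p\|^2_{L^2(t_0,t_2)}\le C(t_2-t_0)$. The weights defining $T$ have integral one, so the Cauchy–Schwarz inequality bounds the same difference by $C\delta^{-1/2}$. Therefore $\delta\ge\delta_0>0$, uniformly in the triple.

Now suppose that $\delta_0\le\delta\le4/5$ for a sequence of triples tending to $0$. Rescale $t_0,t_1,t_2$ affinely to $0,\epsilon,1$, and denote the rescaled $w$ and $\bar u$ by $\hat w$ and $\hat u$. Define

$$N(x)=(1-x)^3-(1-x/\epsilon)_+^3\ \text{ on }[0,1],\qquad N=0\ \text{ elsewhere}.$$

These functions are nonnegative and uniformly Lipschitz. The function $HN'=(HN)'$ is bounded in $L^2$, is $O(x^{-2})$ at infinity uniformly in $\epsilon$, and has integral zero. Outside $[0,1]$ it equals $-\frac1\pi\int N(t)(x-t)^{-2}dt\le0$. From (4.5) and (4.1) we deduce

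$$\begin{aligned}0<2\big(T(t_0,t_2)-T(t_0,t_1)\big)&=-\int N'\,H\hat w=\kappa(0)\int(\hat u-\alpha)\,HN'+o(1)\\&\le\kappa(0)(\beta-\alpha)\big(HN(1)-HN(\epsilon)\big)+o(1).\end{aligned}\tag{4.6}$$

Direct integration, together with $\delta+\epsilon s\ge s^\epsilon$, gives

$$\pi HN(\epsilon)=\frac\delta2+\delta^2-\delta^3\log\frac\delta\epsilon,\qquad\pi HN(1)=\int_0^1\frac{\delta s^2}{\delta+\epsilon s}\,ds\le\frac\delta{2+\delta}.$$

Consequently

$$\pi\big(HN(\epsilon)-HN(1)\big)\ge\delta^2\left(1+\frac1{4+2\delta}-\delta\log\frac\delta{1-\delta}\right)\ge\delta_0^2\left(\frac{33}{28}-\frac45\log4\right)>0.$$

This contradicts (4.6). □

### 4.2. The Limit Ratio.

For a sequence $(q_n)_{n\in\mathbb Z}$ in $[0,1/2]$ set

$$\mathcal A_n=\sum_{j\ge0}(-1)^jA(q_nq_{n+1}\cdots q_{n+j}),\qquad\mathcal B_n=\sum_{j\ge1}(-1)^{j-1}B(q_{n-1}\cdots q_{n-j}).$$

We shall see that the equations $\bar d(x_n)=0$ lead in the limit to

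$$\mathcal A_n+\mathcal B_n=\tfrac16\qquad\forall n\in\mathbb Z.\tag{4.7}$$

LEMMA 4.4. *Equation (1.1) has exactly one root $\lambda\in[4,\infty)$. The only solution of (4.7) in $[0,1/2]^{\mathbb Z}$ is $q_n\equiv\lambda^{-1/2}$.*

*Proof.* On $[0,1/2]$ we have $0\le(s^6B)''\le6s^5/(1-s^2)$. Hence (4.2) gives

$$5s\le-A''(s)\le10s,\qquad1-5s^2\le A'(s)\le1.\tag{4.8}$$

Let $(q_n)$ solve (4.7) and put $q=\sup_nq_n$. We claim that $q<0.23$. Since $B$ is increasing, $\mathcal B_n\ge0$ and so $\mathcal A_n\le1/6$. By concavity of $A$, the function $G(s)=A(q_ns)-q_nA(s)$ is nondecreasing on $[0,1/2]$, and $G(0)=0$. Therefore

$$\frac{1+q_n}6\ge\mathcal A_n+q_n\mathcal A_{n+1}=A(q_n)-\sum_{j\ge0}(-1)^jG(q_{n+1}\cdots q_{n+1+j})\ge A(q_n)-G(q).$$

Letting $q_n$ approach $q$, we obtain $f(q)\le0$, where

$$f(s)=(1+s)\left(A(s)-\tfrac16\right)-A(s^2).$$

By (4.8), on $[0,1/2]$,

$$f''(s)=2A'(s)-2A'(s^2)+(1+s)A''(s)-4s^2A''(s^2)\le-5s+40s^4\le0.$$

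From (4.2) we have $A(0.23)>0.21$, $A(0.23^2)<0.0529$, $A(1/2)>0.32$ and $A(1/4)<0.225$. Thus the concave function $f$ is positive at $0.23$ and at $1/2$, and hence between them. This proves the claim.

Consider now sequences in $[0,0.23]^{\mathbb Z}$. On $[0,0.23]$ the functions $sA'(s)$ and $sB'(s)$ are nonnegative and increasing, and $B'<0.15$. The partial derivatives of $\mathcal A_n$ and $\mathcal B_n$ are therefore alternating series whose terms decrease in modulus. This yields

$$\frac{\partial\mathcal A_n}{\partial q_n}\ge A'(q_n)-q_{n+1}\ge0.5055,$$

$$\sum_{i\ge1}\left(\left|\frac{\partial\mathcal A_n}{\partial q_{n+i}}\right|+\left|\frac{\partial\mathcal B_n}{\partial q_{n-i}}\right|\right)\le\sum_{i\ge1}(0.23+0.15)\,0.23^{\,i-1}<0.494.$$

For two solutions of (4.7), the mean value theorem gives $0.5055\sup|q_n-\tilde q_n|\le0.494\sup|q_n-\tilde q_n|$. So there is at most one solution.

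For a constant sequence $q_n\equiv q$, the left-hand side of (4.7) vanishes at $q=0$. At $q=0.23$ it is at least $(A+B)(q)-(A+B)(q^2)>0.18$. Hence a constant solution exists. Put $c_k=15/(k(k+2)(k+4)(k+6))$. By (4.2), the equation for $q$ reads

$$\sum_{k=1,3,5,\dots}(c_k-c_{-k})\frac{q^k}{1+q^k}=\frac16.$$

The coefficients sum to $A(1)+B(1)=1/3$. For $q=\lambda^{-1/2}$ we have $2q^k/(1+q^k)=1-\tanh(\frac k4\log\lambda)$, so this equation is (1.1). □

Evaluation of the last series gives $q=0.182585\ldots$ and $\lambda=29.996\ldots$. We also set

$$\theta=1-\frac8\pi\sum_{j\ge0}(-1)^j\arctan\lambda^{-(2j+1)/4}=0.139\ldots.$$

We can now prove the main result.

THEOREM 4.5. *Assume (A1)–(A2). Let $\bar u$ be stationary, and let $0$ be a junction point with $\kappa(0)>0$. Put $M_*=M_*(\kappa(0)/2)$. Then exactly one of the following cases occurs.*

*(i) $\min\{M_\alpha(0),M_\beta(0)\}\le M_*$.*

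*(ii) There are points $x_n\downarrow0$ such that $\bar d$ has alternating signs on the intervals $(x_{n+1},x_n)$, the control equals $\alpha$ and $\beta$ on them alternately, and*

$$\lim_{n\to\infty}\frac{x_n}{x_{n+1}}=\lambda.\tag{4.9}$$

*Moreover $\bar u$ is continuous on some interval $(-r,0)$ and, with $\xi_n=\sqrt{x_nx_{n+1}}$,*

$$\bar u(-\xi_n)-\frac{\alpha+\beta}2=\theta\left(\bar u(\xi_n)-\frac{\alpha+\beta}2\right)+o(1).\tag{4.10}$$

*Case (ii) occurs if and only if (K) holds in a neighborhood of $0$.*

*Proof.* In case (ii) we have $M_\alpha(0)=M_\beta(0)=\infty$, so (i) fails. If (i) fails, then (2.4) and Corollary 3.3 give (K) near $0$. It remains to derive (ii) from (K).

Take the sequence of Lemma 4.2 and put $p_n=\sqrt{x_{n+1}/x_n}$. By Lemma 4.3, $p_n<1/2$ for large $n$. Let $\chi_n(s)=1$ if $\bar u(x_ns^2)$ equals the value of $\bar u$ on $(x_{n+1},x_n)$, and $\chi_n(s)=0$ otherwise. From $\bar d(x_n)=0$, (4.3) and $\int_0^\infty A'=0$ we get

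$$\int_0^\infty A'(s)\chi_n(s)\,ds\to0.$$

Every sequence of indices tending to infinity has a subsequence $n_k$ such that $p_{n_k+n}\to q_n\in[0,1/2]$ for each $n\in\mathbb Z$. By (4.2) and dominated convergence,

$$\int_0^1A'\chi_{n_k+n}\,ds\to\tfrac16-\mathcal A_n,\qquad\int_1^\infty A'\chi_{n_k+n}\,ds\to-\mathcal B_n.$$

Hence $(q_n)$ solves (4.7), and $q_0=\lambda^{-1/2}$ by Lemma 4.4. This proves (4.9).

The switching points of $s\mapsto\bar u(\xi_ns^2)$ consequently tend to $\lambda^{(2j+1)/4}$, $j\in\mathbb Z$. Passing to the limit in (4.4) gives (4.10). □

We call a junction point satisfying the hypotheses and case (ii) a *Fuller point*.

REMARK 4.6. Case (i) is excluded if, on the singular arc, the distance from $\bar u(x)$ to the bounds is at least $c|x|$ for some $c>0$. It cannot be excluded by local arguments in general. Take $\alpha=0$ and, near the origin, $L=y^2/2$ with all other data zero. There the optimality system is solved by

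$$\bar y=-\tfrac{63}2\operatorname{Re}z^{5/2},\qquad\bar\varphi=\operatorname{Re}z^{9/2}+\tfrac92z_2\operatorname{Im}z^{7/2},\qquad\bar u=\tfrac{315}4(-x)_+^{3/2},\qquad\bar d=x_+^{9/2}.$$

## 5. Stability and Approximation.

We first show that, under (K), a small switching function must vanish on an interval.

LEMMA 5.1. *Let (K) hold on an open interval $I$, and put $\omega=(\|\bar d'\|_{L^\infty(I)}/c_0)^{1/3}$. Then $\bar d(x)=0$ for all $x\in I$ with $\operatorname{dist}(x,\partial I)>27\omega$.*

*Proof.* We may assume $\omega>0$ and $|I|>54\omega$. On an interval free of zeros, a third difference of $\bar d'$ with step $s$ has modulus between $c_0s^3$ and $8c_0\omega^3$. Such an interval therefore has length at most $6\omega$.

Choose a zero $t_0$ within $7\omega$ of the right end of $I$. As long as $E(t_j)>0$, the zero $t_j$ is simple, and we let $t_{j+1}$ be the next zero on its left. If also $E(t_{j+1})>0$, then (3.4) gives $|\bar d'(t_j)|\le2^{-j}c_0\omega^3$ and $t_j-t_{j+1}\le(24\cdot2^{-j})^{1/3}\omega$. These lengths sum to less than $14\omega$.

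Either the process stops after a last step of length at most $6\omega$, or it converges to a zero where $\bar d'=0$. In both cases we find a zero $t$ with $E(t)\le0$ within $27\omega$ of the right end. By reflection there is a zero $s$ with $E(s)\ge0$ within $27\omega$ of the left end. Now (3.3) gives $\bar d''=0$, and hence $\bar d=0$, on $[s,t]$. □

THEOREM 5.2. *Let $0$ be a Fuller point of $\bar u$. Consider a sequence of problems satisfying (A1)–(A2) with the same $R,\alpha,\beta$, whose data converge to those of (P) in $C^4$ on compact subsets of $\bar D_{4R}\times\mathbb R$ and on $\bar I_{4R}$. Let $u_k\rightharpoonup^*\bar u$ be stationary controls of these problems, whose states and adjoint states converge to $\bar y$ and $\bar\varphi$ uniformly on $D_{4R}$. Then for large $k$ the control $u_k$ has a Fuller point $t_k$, and $t_k\to0$.*

*Proof.* The constants of §3 are uniform in $k$, and $\kappa_k\to\kappa$ uniformly. We have $M_\alpha[\bar u](0)=M_\beta[\bar u](0)=\infty$. By (2.4) and Corollary 3.3, there are $r,c_0>0$ such that the switching functions $d_k$ satisfy (K) on $I_r$ with constant $c_0$ for all large $k$. We may assume that $\bar d=0$ on $(-r,0)$.

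The $d_k$ are bounded in $C^2(\bar I_r)$, so they converge to $\bar d$ in $C^1(\bar I_r)$. Lemma 5.1, applied on $(-r,0)$, shows that $d_k=0$ on $[-r/2,-\varepsilon_k]$ with $\varepsilon_k\to0$. For each fixed $n$ we have $d_k(\xi_n)\ne0$ when $k$ is large. Thus the maximal singular arc containing this interval has a right end $t_k\to0$. The last assertion of Theorem 4.5 applies at $t_k$. □

The next result holds for any method of approximation by admissible controls. We denote the essential variation by $\operatorname{Var}$.

THEOREM 5.3. *Let $0$ be a Fuller point of $\bar u$. If $v_k\in U^{ad}$ and $\|y_{v_k}-\bar y\|_{L^2(\Omega)}\le\delta_k$ with $0<\delta_k\to0$, then for every $r\in(0,R)$*

$$\liminf_{k\to\infty}\frac{\operatorname{Var}(v_k;I_r)}{|\log\delta_k|}\ge\frac{(1+\theta)(\beta-\alpha)}{2\log\lambda}.$$

*Proof.* Fix $\varepsilon>0$. Let $\psi\ge0$ be smooth, even in $z_2$ and supported in a small disc about $z=1$, with $\int_{\mathbb R}\psi(t)\,dt=1$. Put $\psi_n^\pm(z)=\xi_n^{-1}\psi(\pm z/\xi_n)$. If the disc is small enough, (4.4) and (4.9) show that $\int_\Gamma\bar u\psi_n^\pm\,d\sigma$ is within $\varepsilon$ of $\bar u(\pm\xi_n)$ for all $n\ge n_0$.

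Since $\partial_\nu\psi_n^\pm=0$, Green's formula and (2.1) give

$$\left|\int_\Gamma(v_k-\bar u)\psi_n^\pm\,d\sigma\right|\le C_\psi\left(\delta_k\xi_n^{-2}+\|y_{v_k}-\bar y\|_{C(\bar\Omega)}\right).$$

The last norm tends to zero by compactness. For large $k$ the right-hand side is therefore at most $\varepsilon$ whenever $\xi_n^2\ge2C_\psi\delta_k/\varepsilon$. By (4.9), this holds for $(1+o(1))|\log\delta_k|/(2\log\lambda)$ consecutive indices $n\ge n_0$.

Increase $n_0$ so that the error in (4.10) is below $\varepsilon$ and the supports meet the axis within $I_r$. Each pair of consecutive indices then contributes at least $\beta-\alpha-4\varepsilon$ to the variation on the right of $0$, and at least $\theta(\beta-\alpha)-6\varepsilon$ on the left. Let $k\to\infty$ and then $\varepsilon\to0$. □

## 6. A linear-quadratic example.

It remains to show that Fuller points exist. Let $\Omega$ be any convex polygon, with coordinates as in §2. For $\alpha<0<\beta$ consider

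$$\text{(E)}\quad\begin{cases}\displaystyle\min_{u\in U^{ad}}\ J(u)=\tfrac12\|y_u-y_\Omega\|^2_{L^2(\Omega)},\\[1ex]-\Delta y_u+y_u=0\ \text{ in }\Omega,\qquad\partial_\nu y_u=u\ \text{ on }\Gamma.\end{cases}$$

Here $\kappa\equiv1$. The optimal state is the $L^2$ projection of $y_\Omega$ onto the convex set of admissible states, and $u\mapsto y_u$ is injective. So (E) has a unique solution. Convergence of the targets in $L^2(\Omega)$ implies weak* convergence of the optimal controls, and uniform convergence of their states and adjoint states.

THEOREM 6.1. *For $y_\Omega=\eta\operatorname{sign}z_1$ and every sufficiently small $\eta>0$, the solution of (E) has a Fuller point. The targets $y_\Omega\in C^4(\bar\Omega)$ for which the solution has a Fuller point form a nonempty open subset of $C^4(\bar\Omega)$. In particular, this set contains polynomials.*

*Proof.* Write $\bar\varphi=\varphi_0-\eta p$, where

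$$-\Delta\varphi_0+\varphi_0=\bar y,\qquad-\Delta p+p=\operatorname{sign}z_1,\qquad\partial_\nu\varphi_0=\partial_\nu p=0.$$

The function $p-(1-\cosh z_1)\operatorname{sign}z_1$ solves the homogeneous equation, with zero normal derivative on $I_{4R}$. It is thus smooth on $\bar D_R$. Hence $p''''$ is bounded on $I_R\setminus\{0\}$, while $p''$ jumps at $0$. The function $\varphi_0$ is the adjoint state of $\bar u$ for the target zero, so Theorem 3.2 applies to it with constants independent of $\eta$.

As $\eta\to0$ we have $\bar u\rightharpoonup^*0$ and $\bar d\to0$ in $C^1(\bar I_R)$. Since $\alpha<0<\beta$, (2.4) shows that $M_\alpha$ and $M_\beta$ tend to infinity uniformly on $I_R$. By (3.2), condition (K) holds on $(-R,0)$ and on $(0,R)$ for small $\eta$, with a fixed $c_0$. Lemma 5.1 then shows that $\bar d$ vanishes near both points $\pm R/2$.

But $\bar d''$ jumps at $0$, because $\varphi_0\in C^2(\bar I_R)$. So $\bar d$ does not vanish identically on $I_{R/2}$, and one of the intervals $(-R/2,0)$ and $(0,R/2)$ contains a junction point. The target is constant near that point, so (A2) holds there with a smaller radius. Condition (K) is preserved when the radius decreases. By Theorem 4.5, this is a Fuller point.

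Mollifications of the step function converge to it in $L^2(\Omega)$ and coincide with it near the Fuller point. Theorem 5.2 therefore provides a smooth target with a Fuller point. The same theorem gives openness, and polynomials are dense in $C^4(\bar\Omega)$. □

Finally we return to the discretization of [3], with piecewise linear states $y_h(u)$ and piecewise constant controls on quasi-uniform meshes of size $h$. For $\mu\ge0$, let $\bar u_{h,\mu}$ minimize

$$\tfrac12\|y_h(u)-y_\Omega\|^2_{L^2(\Omega)}+\tfrac\mu2\|u\|^2_{L^2(\Gamma)}$$

over the admissible piecewise constant controls.

COROLLARY 6.2. *If the solution of (E) has a Fuller point, then on every open segment $I$ containing it*

$$\operatorname{Var}(\bar u_{h,\mu};I)\ge\left(\frac{(1+\theta)(\beta-\alpha)}{4\log\lambda}-o(1)\right)|\log(h+\mu)|\qquad\text{as }h+\mu\to0.$$

*Proof.* By [3, Theorem 4.3], $\|y_u-y_h(u)\|_{L^2(\Omega)}\le Ch$ uniformly on $U^{ad}$. Let $\Pi_h$ be the $L^2(\Gamma)$ projection onto the piecewise constants. Adjoint solutions with right-hand side in $L^2(\Omega)$ have traces in $H^1(\Gamma)$, so duality gives $\|y_{\Pi_h\bar u}-\bar y\|_{L^2(\Omega)}\le Ch$. Using $\Pi_h\bar u$ as a competitor in the discrete problem, we obtain

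$$\tfrac12\|y_{\bar u_{h,\mu}}-\bar y\|^2_{L^2(\Omega)}\le J(\bar u_{h,\mu})-J(\bar u)\le C(h+\mu).$$

Now apply Theorem 5.3. □
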